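\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gr}[1]{\llbracket #1\rrbracket}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On Intersections of Meyer-$\sigma$-fields\\ and Simultaneous Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two observers who share a filtration satisfying the usual conditions, but whose instantaneous information is given by two Meyer-$\sigma$-fields between its predictable and its optional $\sigma$-field. We show that every $\sigma$-field between these two extremes arises as their common information, so that the section theorem can fail for it. We then prove a substitute with a sharp constant. In any commonly observed random set, the observers can stop simultaneously with at least $(1-\delta)/(1+\delta)$ times the probability that the set is non-empty, up to an arbitrarily small error. Here $\delta$ is the supremum of the margins by which both can persistently expect to win a zero-sum bet with stakes at most one. We also characterize by a transience condition when it can be common knowledge that one observer has the larger posterior mean for a square-integrable random variable. Finally, we reduce simultaneous optimal stopping of bounded nonnegative optional rewards to classical optimal stopping with fair side payments.
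\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 60G07, 60G40, 60G51
\item[Keywords:] Meyer-$\sigma$-fields, section theorem, common knowledge, optimal stopping
\end{description}

\tableofcontents

\section{Introduction}

A Meyer-$\sigma$-field describes an observer who knows the strict past and who has a sensor for the shock that is happening right now. These $\sigma$-fields go back to \citet{EL80}, and \citet{EK81} built her theory of optimal stopping on them. Both theories are surveyed and extended in \citet{BB18}. They have since been applied to irreversible investment \citep{BB20}, to portfolio choice with jump signals \citep{BK22} and to reflected backward equations \citep{EOO26}. In all of these works a single observer takes the decisions, and a basic tool is the section theorem: whatever random set she can see, she can stop in.

This paper asks what happens when there are two observers with different sensors $\Lambda_1$ and $\Lambda_2$. Their pooled information $\Lambda_1\vee\Lambda_2$ is clearly a Meyer-$\sigma$-field. Is the same true of their common information $\Lambda_1\cap\Lambda_2$? And if both can see a random set, can they stop in it at the same instant?

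Here is an example. Both observers follow an $\alpha$-stable process $X$ and notice each of its jumps. The first reads $\log_4|\Delta X|$ rounded down, and the second reads it rounded to the nearest integer. At a jump it is common knowledge that a jump occurs. Nevertheless, we will see that there is no rule by which they can be sure to stop at the same jump, and that the best constant in a joint section theorem is $2^{-\alpha}$. The obstruction is a bet. Each observer locates the jump size in an interval, and at every jump each of them assigns odds of $2^\alpha:1$ to her own interval being the upper one of the two.

Our first result shows that intersections of Meyer-$\sigma$-fields have no special structure at all: every $\sigma$-field between the predictable and the optional one is the intersection of two of them (Theorem~\ref{thm:universal}). Our main result, Theorem~\ref{thm:section}, shows that bets as in the example are the only obstruction to simultaneous stopping. It determines the best constant in the joint section theorem for any filtration satisfying the usual conditions and any two Meyer-$\sigma$-fields embedded in it. We then show that, despite their common prior, the observers can have common knowledge that one of them is strictly more optimistic about a fixed bounded random variable. This is possible exactly on those common thin sets where the product of the two Meyer projections is transient (Theorem~\ref{thm:agree}). Lastly, Theorem~\ref{thm:duality} gives a duality formula for the optimal stopping problem in which a bounded nonnegative reward is paid only if both observers stop together.

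Several ideas come from static models. The bet above is the card paradox that \citet{Li53} attributes to Schr\"odinger, and staggered partitions also drive the electronic mail game of \citet{Ru89}. The link between simultaneous action and common knowledge is due to \citet{HM90}. Agreeable bets on countable state spaces are studied by \citet{LS14} and by \citet{He14}, who shows that an improper common prior may or may not admit a bounded one. Our Lemma~\ref{lem:dual} is a version of the duality between isoperimetric inequalities and bounded flows (see, e.g., \citealp{BW92}). The analytic part of Theorem~\ref{thm:agree} is the energy criterion for transience \citep{Ly83}, which \citet{Ea92} applied to improper priors. That a dense countable random set can carry less information than its enumerations is a theme of \citet{Ts06}. In our setting the prior is an ordinary probability measure. The role of an improper prior is played by the expected number of points of a random set, and the task is to pass from this measure to actual stopping times. We are not aware of earlier work on intersections of Meyer-$\sigma$-fields or on joint sections.

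Section~\ref{sec:tools} recalls what we need from Lenglart and El Karoui and characterizes Meyer-$\sigma$-fields by a $\sigma$-finiteness property. Section~\ref{sec:two} contains the results on intersections, sections and disagreement, and works them out for L\'evy processes. Section~\ref{sec:stop} treats simultaneous optimal stopping.

\section{Meyer-$\sigma$-fields and the counting measure}\label{sec:tools}

Throughout, $(\Omega,\mathbb F,(\cF_t)_{t\ge0},\PP)$ satisfies the usual conditions and $\cF_{0-}:=\cF_0$. We write $\cP$ and $\cO$ for the predictable and the optional $\sigma$-field. For $B\subset\Omega\times[0,\infty)$, we denote by $B(\omega)$ its section at $\omega$ and by $\pi(B)$ its projection onto $\Omega$. All relations between random sets or processes are understood up to evanescence. In particular, $B\neq\emptyset$ means that $B$ is not evanescent.

\subsection{Results from the general theory}

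A $\sigma$-field $\Gamma$ is called \emph{embedded} if $\cP\subset\Gamma\subset\cO$. The set $\cS^\Gamma$ of \emph{$\Gamma$-stopping times} consists of the stopping times $S$ with $\llbracket S,\infty\llbracket\,\in\Gamma$ or, equivalently, with $\gr S\in\Gamma$.

\begin{Thm}[\citealp{EL80}; see \citealp{BB18}, Theorems 2.8, 2.11, 2.14, 2.17]\label{thm:lenglart}
An embedded $\sigma$-field $\Lambda$ is a Meyer-$\sigma$-field if and only if it is generated by c\`adl\`ag processes. In this case:
\begin{enumerate}[(i)]
\item (Section.) For $B\in\Lambda$ and $\varepsilon>0$ there is $S\in\cS^\Lambda$ with $\gr S\subset B$ and $\PP(S<\infty)\ge\PP(\pi(B))-\varepsilon$.
\item (Projection.) For each nonnegative or bounded measurable process $Z$ there is a unique $\Lambda$-measurable process ${}^\Lambda Z$ of the same kind with
\[
\E[{}^\Lambda Z_S;\,S<\infty]=\E[Z_S;\,S<\infty],\qquad S\in\cS^\Lambda.
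\]
\end{enumerate}
\end{Thm}

From El Karoui's theory we only need the martingale part of the Snell envelope in the optional case. It will matter that the reward is not required to be a process.

\begin{Thm}[\citealp{EK81}; see \citealp{BB18}, Theorem 2.29, Proposition 2.31]\label{thm:snell}
Let $(X(T))_{T\in\cS^\cO}$ be a uniformly bounded family of nonnegative random variables such that $X(T)$ is $\cF_T$-measurable and $X(S)=X(T)$ a.s.\ on $\{S=T\}$. Then there is a uniformly integrable c\`adl\`ag martingale $M$ with $M_T\ge X(T)$ a.s.\ for all $T$ and $\E[M_0]=\sup_T\E[X(T)]$.
\end{Thm}

An optional set is \emph{thin} if it is covered by countably many graphs of stopping times. It is then a countable disjoint union of such graphs. Every optional process agrees with a predictable one outside a thin set (\citealp{DM78}, IV.66). Hence, for embedded $\Gamma$, each $B\in\Gamma$ can be written as
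\begin{equation}\label{eq:thin}
B=B'\,\triangle\, D\qquad\text{with } B'\in\cP \text{ and } D\in\Gamma\text{ thin}.
\end{equation}

We also use the minimax theorem of \citet{Si58} in the following form: $\sup_x\inf_y L=\min_y\sup_x L$ if $x$ and $y$ range over convex subsets of topological vector spaces, the second of them compact, and $L$ is affine and continuous in each variable.

\subsection{Elusive sets and a converse of the section theorem}

For $A\in\cO$ put $m(A):=\E[\#A(\omega)]$ if $A$ is thin and $m(A):=\infty$ otherwise. This is a measure on $\cO$ whose nullsets are the evanescent sets. If $D$ is the disjoint union of the graphs $\gr{T_k}$, $k\ge1$, then the restriction of $m$ to $D$ is equivalent to the finite measure
\begin{equation}\label{eq:mu}
\mu_D(A):=\sum_{k\ge1}2^{-k}\,m(A\cap\gr{T_k}),\qquad A\in\cO.
\end{equation}
So $m$ is $\sigma$-finite on the optional subsets of $D$. It need not be $\sigma$-finite on a smaller $\sigma$-field.

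\begin{Def}
Let $\Gamma$ be embedded. A thin set $B\in\Gamma$ with $B\ne\emptyset$ is \emph{elusive} for $\Gamma$ if $m(A)\in\{0,\infty\}$ for all $A\in\Gamma$ with $A\subset B$.
\end{Def}

Clearly, non-empty $\Gamma$-measurable subsets of elusive sets are elusive.

\begin{Lem}\label{lem:elusive}
Let $\Gamma$ be embedded.
\begin{enumerate}[(i)]
\item If $A\in\Gamma$ and $m(A)<\infty$, then the successive points of $A$ are $\Gamma$-stopping times.
\item Each thin $D\in\Gamma$ is a disjoint union $D^f\cup D^e$, where $D^f$ is a countable disjoint union of graphs of $\Gamma$-stopping times and $D^e$ is elusive or empty.
\item An elusive set $B$ meets no graph of a $\Gamma$-stopping time, nor the graph of its own debut. In particular, $B(\omega)$ is infinite for almost every $\omega\in\pi(B)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The sections of $A$ are finite, and its successive points $T_1,T_2,\dots$ are stopping times by the debut theorem. The graph of $T_k$ is the intersection of $A$ with the predictable set $\rrbracket T_{k-1},T_k\rrbracket$, or with $\gr{0,T_1}$ if $k=1$.

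(ii) Among the countable unions of $\Gamma$-measurable subsets of $D$ of finite $m$-measure, let $D^f$ be one that maximizes $\mu_D$. Then apply (i).

(iii) Let $S\in\cS^\Gamma$ and let $\tau$ be the debut of $B$. The sets $B\cap\gr S$ and $B\cap\gr\tau=B\cap\gr{0,\tau}$ belong to $\Gamma$ and have measure at most one. So they are empty.
\end{proof}

\begin{Pro}\label{pro:char}
Let $\Gamma$ be embedded and let $\Gamma^\circ$ be generated by the intervals $\llbracket S,\infty\llbracket$, $S\in\cS^\Gamma$. Then $\Gamma^\circ$ is the largest embedded Meyer-$\sigma$-field contained in $\Gamma$, and the following are equivalent:
\begin{enumerate}[(a)]
\item $\Gamma$ is a Meyer-$\sigma$-field.
\item The section theorem, Theorem~\ref{thm:lenglart} (i), holds for $\Gamma$.
\item $\Gamma$ has no elusive sets.
\end{enumerate}
\end{Pro}

\begin{proof}
The intervals $\llbracket S,\infty\llbracket$ with predictable $S$ generate $\cP$. So $\Gamma^\circ$ is embedded, and it is a Meyer-$\sigma$-field by Theorem~\ref{thm:lenglart}. That theorem also gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:elusive} (iii) gives (b)$\Rightarrow$(c). Under (c), the set $D$ in \eqref{eq:thin} equals $D^f\in\Gamma^\circ$. Thus $\Gamma=\Gamma^\circ$, which gives (a). In particular, an embedded Meyer-$\sigma$-field $\Lambda\subset\Gamma$ satisfies $\Lambda=\Lambda^\circ\subset\Gamma^\circ$.
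\end{proof}

\subsection{Projections on thin sets}

For $p=1,2$, the elements of $L^p(m)$ are optional processes that vanish outside a thin set. We project them by projecting their positive and negative parts.

\begin{Lem}\label{lem:proj}
Let $\Lambda$ be an embedded Meyer-$\sigma$-field.
\begin{enumerate}[(i)]
\item On a thin set $H\in\Lambda$, the measure $m$ is $\sigma$-finite on $\Lambda$, and the $\Lambda$-projection of an optional process is its conditional expectation under $m$ given $\Lambda$.
\item If $D$ is thin, then so is $D_\Lambda:=\{{}^\Lambda\one_D>0\}$, and $D\setminus D_\Lambda$ meets no thin set of $\Lambda$.
\item The $\Lambda$-projection is a contraction of $L^1(m)$. On $L^2(m)$ it is the orthogonal projection onto the $\Lambda$-measurable elements.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) By Proposition~\ref{pro:char}, each $\Lambda$-measurable subset of $H$ is a countable disjoint union of graphs of $\Lambda$-stopping times. Sum the identity in Theorem~\ref{thm:lenglart} (ii) over these.

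(ii) Choose a thin $H\in\Lambda$ that maximizes $\mu_D(H)$. Then $D\setminus H$ meets no graph of a $\Lambda$-stopping time. Hence ${}^\Lambda\one_{D\setminus H}=0$ and $D_\Lambda\subset H$. For thin $A\in\Lambda$, part (i) gives $m(A\cap D\setminus D_\Lambda)=\int_{A\setminus D_\Lambda}{}^\Lambda\one_D\dd m=0$.

(iii) If $f$ vanishes outside the thin set $D$, then ${}^\Lambda f$ vanishes outside $D_\Lambda$. So the projection contracts both norms by (i). For $f,u\in L^2(m)$ with $\Lambda$-measurable $u$, part (i) with $H=\{u\neq0\}$ gives $\int uf\dd m=\int u\,{}^\Lambda f\dd m$.
\end{proof}

\section{The common information of two observers}\label{sec:two}

\subsection{Every embedded $\sigma$-field is an intersection}

\begin{Thm}\label{thm:universal}
For every embedded $\sigma$-field $\Gamma$ there are embedded Meyer-$\sigma$-fields $\Lambda_1$ and $\Lambda_2$ with $\Gamma=\Lambda_1\cap\Lambda_2$.
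\end{Thm}

\begin{proof}
\emph{Step 1: Slicing a thin set.} Let $D\in\Gamma$ be the disjoint union of the graphs $\gr{T_k}$, $k\ge1$, and put $T_\infty:=\infty$. Each optional $E\subset D$ is contained in a smallest set $H(E)\in\Gamma$, which is found by minimizing $\mu_D$ over the sets of $\Gamma$ between $E$ and $D$. This hull commutes with countable unions, and $H(E\cap B)=H(E)\cap B$ for $B\in\Gamma$.

For $x\in D$ and $n\ge1$, let $k_n(x)$ be the $n$-th smallest $k$ with $x\in H(\gr{T_k})$, or $\infty$ if there are fewer than $n$ such $k$. These functions are $\Gamma$-measurable. The sets
\[
E_n:=\bigcup_{k\ge1}\gr{T_k}\cap\{k_n=k\},\qquad n\ge1,
\]
form an optional partition of $D$, and their hulls $H(E_n)=\{k_n<\infty\}$ decrease in $n$. Put $E_0:=\emptyset$, $k_0:=\infty$ and $V_n(D):=E_n\cup E_{n+1}$ for $n\ge0$. The sets $V_n(D)$ with odd $n$ partition $D$, and so do those with even $n$. Moreover,
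\begin{equation}\label{eq:cells}
V_n(D)\cap\{k_n=k,\ k_{n+1}=l\}\subset\gr{T_k}\cup\gr{T_l},\qquad 1\le k,l\le\infty.
\end{equation}

\emph{Step 2: The two $\sigma$-fields.} By Zorn's lemma there is a maximal family $\mathcal D$ of pairwise disjoint, non-empty thin sets in $\Gamma$. By $\sigma$-finiteness, a thin set meets only countably many members of $\mathcal D$. By maximality, it is covered by these if it belongs to $\Gamma$. Define
\[
\Lambda_1:=\Gamma\vee\sigma(V_n(D):n\text{ odd},\ D\in\mathcal D),\quad
\Lambda_2:=\Gamma\vee\sigma(V_n(D):n\text{ even},\ D\in\mathcal D).
\]
A set in $\Lambda_i$ depends on only countably many generators, so it agrees with a set of $\Gamma$ outside countably many members of $\mathcal D$. A thin set in $\Lambda_i$ is therefore covered by countably many members of $\mathcal D$. By \eqref{eq:cells} it is then covered by countably many sets in $\Lambda_i$ of finite measure. Hence $\Lambda_i$ has no elusive sets, and it is a Meyer-$\sigma$-field by Proposition~\ref{pro:char}.

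\emph{Step 3: The intersection.} Let $A\in\Lambda_1\cap\Lambda_2$. By Step 2 it suffices to show that $A\cap D\in\Gamma$ for each $D\in\mathcal D$. For every $n\ge1$ there is $B_n\in\Gamma$ with $A\cap V_n(D)=B_n\cap V_n(D)$. The set $B_n\triangle B_{n+1}\in\Gamma$ is disjoint from $E_{n+1}$ and hence from $H(E_{n+1})$. Since the hulls decrease, $B_1,\dots,B_n$ all agree on $H(E_n)$. So $A\cap E_n=B_1\cap E_n$ for all $n$, that is, $A\cap D=B_1\cap D$.
\end{proof}

\begin{Cor}
The embedded Meyer-$\sigma$-fields are stable under intersection if and only if there is no thin $D\neq\emptyset$ with $m(D\cap Q)\in\{0,\infty\}$ for all $Q\in\cP$. For the augmented filtration of a L\'evy process, this holds if and only if the L\'evy measure is finite.
\end{Cor}

\begin{proof}
Such a set $D$ is elusive for $\cP\vee\sigma(D)$, and every elusive set of an embedded $\sigma$-field is of this kind. So the first claim follows from Theorem~\ref{thm:universal} and Proposition~\ref{pro:char}. If the L\'evy measure is infinite, the jump set $J$ is such a set by the compensation formula. Conversely, any such $D$ meets no predictable graph. It is thus contained in $J$, because the totally inaccessible stopping times of a L\'evy filtration are jump times. If the L\'evy measure is finite, then $m(D\cap\gr{0,n})<\infty$ for all $n$, which forces $D=\emptyset$.
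\end{proof}

\subsection{A simultaneous section theorem}

For the rest of the paper we fix embedded Meyer-$\sigma$-fields $\Lambda_1,\Lambda_2$ and write
\[
\Gamma:=\Lambda_1\cap\Lambda_2,\qquad \Pi_iZ:={}^{\Lambda_i}Z.
\]
Elusive sets are those of $\Gamma$. By Proposition~\ref{pro:char}, a section theorem with one stopping time for both observers holds only if $\Gamma$ is a Meyer-$\sigma$-field. We therefore let each observer choose her own stopping time and ask how often the two can be made to coincide.

\begin{Def}\label{def:margin}
A number $\delta\in[0,1]$ is a \emph{margin} if there are an optional process $W$ with $|W|\le1$ and a thin set $B\in\Gamma$, whose sections are infinite with positive probability, such that almost surely
\[
(\Pi_1W)_t\ge\delta\quad\text{and}\quad(\Pi_2W)_t\le-\delta\qquad\text{for all but finitely many }t\in B(\omega).
\]
We denote the supremum of all margins by $\delta^*$.
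\end{Def}

Think of $W_t$ as a payment from the second observer to the first. At almost all of the commonly observed instants in $B$, each of them expects to gain at least $\delta$. Note that $0$ is always a margin.

\begin{Thm}[Simultaneous section theorem]\label{thm:section}
Let
\[
\kappa:=\frac{1-\delta^*}{1+\delta^*}.
\]
For every $B\in\Lambda_1\cap\Lambda_2$ and $\varepsilon>0$ there are $S_1\in\cS^{\Lambda_1}$ and $S_2\in\cS^{\Lambda_2}$ with graphs in $B$ such that
\[
\PP(S_1=S_2<\infty)\ge\kappa\,\PP(\pi(B))-\varepsilon .
\]
For each choice of $\Lambda_1$ and $\Lambda_2$, this statement is false for every constant larger than $\kappa$.
\end{Thm}

\begin{Rem}
For $\Lambda_1=\Lambda_2$ we have $\delta^*=0$ and recover Theorem~\ref{thm:lenglart} (i). The function $(1-\delta)/(1+\delta)$ also occurs in correlated sampling, where two parties each pick the first admissible point of a shared random sequence; see \citet{BGH20}. Identity \eqref{eq:first} below plays the role of that device. Here, however, the order of the points is imposed by time and the filtration is arbitrary.
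\end{Rem}

We prepare the proof with two lemmas. A \emph{pair in $B$} is a couple $A=(A_1,A_2)$ with $A_i\in\Lambda_i$, $A_i\subset B$ and $m(A_i)<\infty$. For $\delta\in(0,1]$ its \emph{surplus} is
\begin{align*}
s_\delta(A)&:=(1+\delta)\,m(A_1\cap A_2)-(1-\delta)\,m(A_1\cup A_2)\\
&\phantom{:}=\delta\,m(A_1)+\delta\,m(A_2)-m(A_1\triangle A_2).
\end{align*}
Let $\sigma_\delta(B)\in[0,\infty]$ be the supremum of $s_\delta$ over the pairs in $B$. For a fixed pair,
\[
s_\delta(A\,|\,Q):=s_\delta(A_1\cap Q,A_2\cap Q),\qquad Q\in\cP,
\]
defines a finite signed measure on $\cP$. By Lemma~\ref{lem:elusive} (i), the first point $S_i$ of $A_i$ belongs to $\cS^{\Lambda_i}$. With $T:=S_1\wedge S_2$ we have
\begin{equation}\label{eq:first}
s_\delta(A\,|\,\gr{0,T})=(1+\delta)\,\PP(S_1=S_2<\infty)-(1-\delta)\,\PP(T<\infty).
\end{equation}

\begin{Lem}\label{lem:dual}
Let $B\in\Gamma$ be thin. Let $\mathcal U$ consist of all $(u_1,u_2)$ such that $u_i\in L^1(m)$ is $\Lambda_i$-measurable and $0\le u_i\le\one_B$. Then
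\begin{align}
\sigma_\delta(B)&=\sup_{\mathcal U}\int\big(\delta u_1+\delta u_2-|u_1-u_2|\big)\dd m\label{eq:relax}\\
&=\min_{|W|\le1}\int_B\big((\delta-\Pi_1W)^++(\delta+\Pi_2W)^+\big)\dd m,\label{eq:defect}
\end{align}
where the minimum is over optional processes.
\end{Lem}

\begin{proof}
The integral in \eqref{eq:relax} equals $\int_0^1s_\delta(\{u_1>r\},\{u_2>r\})\dd r$, which proves the first identity. Consider
\[
L(u,W):=\int\big(u_1(\delta-W)+u_2(\delta+W)\big)\dd m
\]
for $u\in\mathcal U$ and $W$ in the unit ball of $L^\infty(B,m)$. This ball is weak$^*$ compact, as $m$ is $\sigma$-finite on $B$. The infimum of $L$ over $W$ is the integral in \eqref{eq:relax}. By Lemma~\ref{lem:proj} (i), its supremum over $u$ is the integral in \eqref{eq:defect}. The minimax theorem completes the proof.
\end{proof}

\begin{Lem}\label{lem:margin}
With the convention $\sup\emptyset=0$,
\[
\delta^*=\sup\{\delta\in(0,1]:\sigma_\delta(B)<\infty\text{ for some elusive }B\}.
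\]
\end{Lem}

\begin{proof}
Let $B$ be elusive with $\sigma_\delta(B)<\infty$, let $W$ attain the minimum in \eqref{eq:defect} and let $0\le\delta'<\delta$. The subset of $B$ where the integrand exceeds $\delta-\delta'$ has finite measure and hence finite sections. By Lemma~\ref{lem:elusive} (iii), $\delta'$ is a margin.

Conversely, let $\delta>0$ be a margin, with $B$ and $W$ as in Definition~\ref{def:margin}. Let $N\subset B$ be the optional set where one of the two inequalities fails, and let $\rho_n$ be its $n$-th point. Almost surely $\rho_n=\infty$ eventually. So, for some $n$, the set $B\cap\gr{0,\rho_n}\in\Gamma$ still has infinite sections with positive probability. Replacing $B$ by this set, we may assume that $m(N)<\infty$. Then $\sigma_\delta(B)\le4m(N)<\infty$ by \eqref{eq:defect}. Each $A\in\Gamma$ with $A\subset B$ and $m(A)<\infty$ satisfies $2\delta\,m(A)=s_\delta(A,A)\le\sigma_\delta(B)$. Thus $m(B^f)<\infty$, so that $B^e\ne\emptyset$. The set $B^e$ is elusive and $\sigma_\delta(B^e)<\infty$.
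\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
\emph{Existence.} We may assume $\delta^*<1$. Fix $\delta\in(\delta^*,1)$ and call a pair $A$ \emph{safe} if $s_\delta(A\,|\,Q)\ge0$ for all $Q\in\cP$. By \eqref{eq:first}, the first points of a safe pair satisfy
\[
\PP(S_1=S_2<\infty)\ge\frac{1-\delta}{1+\delta}\,\PP(\pi(A_1\cup A_2)).
\]
Say that a set $C\in\Gamma$ \emph{can be reached} if there are safe pairs $A$ in $C$ for which $\PP(\pi(C)\setminus\pi(A_1\cup A_2))$ is arbitrarily small. As $\delta>\delta^*$ is arbitrary, it suffices to show that $B$ can be reached.

Write $B=B'\triangle D$ as in \eqref{eq:thin}. The componentwise union of safe pairs in two disjoint sets is safe. So we can treat $B\setminus D^e$ and $B\cap D^e$ separately.

\emph{The set $B\setminus D^e$ can be reached.} Outside $D^e$, the set $B$ agrees with $B'\triangle D^f\in\Gamma^\circ$. Apply the section theorem for $\Gamma^\circ$ to the latter set. The resulting $S\in\cS^\Gamma$ avoids $D^e$ by Lemma~\ref{lem:elusive} (iii). Hence $(\gr S,\gr S)$ is a safe pair in $B\setminus D^e$, and $\{S<\infty\}$ covers $\pi(B\setminus D^e)$ up to an arbitrarily small probability.

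\emph{The set $C:=B\cap D^e$ can be reached.} Write $C$ as a disjoint union of graphs $\gr{T_k}$, let $\mu:=\mu_C$ be as in \eqref{eq:mu} and fix $K>0$. Let $Q\in\cP$ satisfy $\mu(Q)>0$. Then $C\cap Q$ is elusive, so $\sigma_\delta(C\cap Q)=\infty$ by Lemma~\ref{lem:margin}. Choose a pair $A$ in $C\cap Q$ with $s_\delta(A)>K\mu(Q)$. On the predictable subsets of $Q$, consider the signed measure $s_\delta(A\,|\,\cdot)-K\mu$, and let $Q^+$ be the positive set in its Hahn decomposition. Since the total mass is positive, $s_\delta(A\,|\,Q^+)>0$. So $C\cap Q^+\ne\emptyset$, which means $\mu(Q^+)>0$.

By exhaustion we obtain countably many disjoint predictable sets $Q_j$ which together carry $\mu$, and pairs $A^j$ in $C\cap Q_j$ with $s_\delta(A^j\,|\,Q)\ge K\mu(Q\cap Q_j)$ for all $Q\in\cP$. Choose $n$ such that the complement of $\bar Q:=Q_1\cup\dots\cup Q_n$ has $\mu$-measure at most $1/K$. Let $A$ now be the componentwise union of $A^1,\dots,A^n$. Then
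\[
s_\delta(A\,|\,Q)\ge K\mu(Q\cap\bar Q),\qquad Q\in\cP.
\]
In particular, $A$ is safe. Let $T$ be the first point of $A_1\cup A_2$ and take $Q=\gr{0,T}$. The left-hand side is at most $2$ by \eqref{eq:first}. Therefore
\[
\sum_{k\ge1}2^{-k}\,\PP(T_k<\infty,\ T=\infty)\le\mu(\gr{0,T})\le\frac3K .
\]
Since $\pi(C)=\bigcup_k\{T_k<\infty\}$, the probability of $\pi(C)\cap\{T=\infty\}$ tends to zero as $K\to\infty$.

\emph{Sharpness.} This is trivial if $\delta^*=0$. Otherwise, Lemma~\ref{lem:margin} provides $\delta$ arbitrarily close to $\delta^*$ and an elusive $B$ with $\sigma_\delta(B)<\infty$. Let $\tau$ be the debut of $B$ and put $B_n:=B\cap\gr{0,\tau+1/n}\in\Gamma$. By Lemma~\ref{lem:elusive} (iii), we have $\pi(B_n)=\pi(B)$ a.s., while $B_n\downarrow\emptyset$. Using in \eqref{eq:defect} for $B_n$ the minimizer that belongs to $B$, we get $\sigma_\delta(B_n)\to0$ by dominated convergence. If $S_i\in\cS^{\Lambda_i}$ have their graphs in $B_n$, then \eqref{eq:first} for the pair $(\gr{S_1},\gr{S_2})$ gives
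\[
\PP(S_1=S_2<\infty)\le\frac{1-\delta}{1+\delta}\,\PP(\pi(B_n))+\sigma_\delta(B_n).
\]
As $\PP(\pi(B_n))=\PP(\pi(B))>0$, no constant larger than $(1-\delta)/(1+\delta)$ works for all $B_n$.
\end{proof}

\subsection{Commonly known disagreement}

For $\xi\in L^2(\PP)$, viewed as a constant process, $\Pi_i\xi$ is the running posterior mean of observer $i$. In a static model with a common prior, it cannot be common knowledge that one posterior mean exceeds the other. This is the form that \citet{SG83} gave to the agreement theorem of \citet{Au76}. Accordingly, we say that $\Lambda_1$ and $\Lambda_2$ have the \emph{agreement property} if there are no $\xi\in L^2(\PP)$ and $\emptyset\ne B\in\Gamma$ with $\Pi_1\xi>\Pi_2\xi$ on $B$.

Let $M$ be the c\`adl\`ag martingale $\E[\xi\,|\,\cF_t]$, with $M_{0-}:=M_0$. Then $\Delta M\in L^2(m)$ and
\begin{equation}\label{eq:post}
\Pi_i\xi=\Pi_iM=M_-+\Pi_i\Delta M .
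\end{equation}
So the two posterior means differ only on a thin set. Put $\Pi:=\Pi_1\Pi_2$ and $G:=\sum_{n\ge0}\Pi^n$. By Lemma~\ref{lem:proj}, $\Pi$ is an $m$-symmetric Markov operator on the $\Lambda_1$-measurable functions on any thin $B\in\Gamma$. As usual, we call $B$ \emph{transient} if there is a $\Lambda_1$-measurable $g$ with $g>0$ and $Gg<\infty$ on $B$.

\begin{Thm}\label{thm:agree}
For a thin set $B\in\Gamma$ the following are equivalent:
\begin{enumerate}[(a)]
\item There is $\xi\in L^2(\PP)$ with $\Pi_1\xi>\Pi_2\xi$ on $B$.
\item There is a bounded $\xi$ with $\Pi_1\xi>\Pi_2\xi$ on $B$.
\item $B$ is transient.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:chain}
\Gamma\text{ is a Meyer-}\sigma\text{-field}\ \Longrightarrow\ \text{the agreement property holds}\ \Longrightarrow\ \kappa=1.
\end{equation}
\end{Thm}

\begin{Rem}
\begin{enumerate}[(i)]
\item Neither implication in \eqref{eq:chain} can be reversed; see Example~\ref{ex:three}.
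\item Iterated expectations only recover the Meyer part of the common information: for $\xi\in L^2(\PP)$ we have $\E[\sup_t|(\Pi^n\xi)_t-({}^{\Gamma^\circ}\xi)_t|^2]\to0$. Indeed, by von Neumann's theorem on alternating projections, $\Pi^n\Delta M$ converges in $L^2(m)$ to the orthogonal projection of $\Delta M$ onto the $\Gamma$-measurable elements. These are $\Gamma^\circ$-measurable by Lemma~\ref{lem:elusive} (i), and the claim follows from \eqref{eq:post}.
\end{enumerate}
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
We regard functions on $B$ as processes that vanish outside $B$. Norms and scalar products are those of $L^2(m)$. For $\Lambda_1$-measurable $u\in L^2(m)$ put
\[
\mathcal E(u):=\|u-\Pi_2u\|^2=\langle u,u-\Pi u\rangle .
\]
If $g\in L^2(m)$ is nonnegative and $\Lambda_1$-measurable, then $u_n:=\sum_{k<n}\Pi^kg$ satisfies $u_n-\Pi u_n\le g$, and so
\begin{equation}\label{eq:energy}
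\mathcal E(u_n)\le\langle u_n,g\rangle .
\end{equation}

\emph{(a)$\Rightarrow$(c):} Put $f:=\one_B(\Delta M-\Pi_2\Delta M)$ and $g:=\Pi_1f$. By \eqref{eq:post}, $g$ is the $\Lambda_1$-projection of $\one_B(\Pi_1\xi-\Pi_2\xi)$, so $g>0$ on $B$. From $\Pi_2f=0$ and \eqref{eq:energy} we get
\[
\langle u_n,g\rangle=\langle u_n,f\rangle=\langle u_n-\Pi_2u_n,f\rangle\le\langle u_n,g\rangle^{1/2}\|f\| .
\]
Hence $\int g\,Gg\dd m\le\|f\|^2$, and $Gg<\infty$ on $B$.

\emph{(c)$\Rightarrow$(b):} Let $g$ be as in the definition of transience, and put $\varphi(x):=x/(1+x)$ and $h:=\varphi(Gg)$. By Jensen's inequality, $\Pi h\le\varphi(Gg-g)<h$ on $B$. Also $G(h-\Pi h)\le h\le1$. We now replace $g$ by an integrable $\Lambda_1$-measurable function with $0<g\le h-\Pi h$ on $B$. Then $u:=Gg\le1$, and $f:=u-\Pi_2u$ satisfies
\[
|f|\le1,\qquad\Pi_1f=g,\qquad\Pi_2f=0 .
\]
Moreover, $\|f\|^2\le\int g\dd m<\infty$ by \eqref{eq:energy} and Fatou's lemma.

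Write $B$ as a disjoint union of graphs of times $T_k\in\cS^{\Lambda_2}$. As $\Pi_2f=0$, we have $\E[H_{T_k}f_{T_k};T_k<\infty]=0$ for all bounded predictable $H$. So the processes $f_{T_k}\one_{\llbracket T_k,\infty\llbracket}$ are pairwise orthogonal martingales starting at zero. Their sum $M$ is a square-integrable martingale with $\Delta M=f$. Let $\rho_0:=0$ and $\rho_k:=\inf\{t>\rho_{k-1}:|M_t-M_{\rho_{k-1}}|\ge1\}$, so that $\rho_k\uparrow\infty$. The predictable process
\[
H:=\one_{\gr0}+\sum_{k\ge1}2^{-k}\one_{\rrbracket\rho_{k-1},\rho_k\rrbracket}
\]
is strictly positive, and $\xi:=\int_0^\infty H\dd M$ satisfies $|\xi|\le2$. By \eqref{eq:post}, $\Pi_1\xi-\Pi_2\xi=Hg>0$ on $B$. The implication (b)$\Rightarrow$(a) is trivial.

\emph{First implication in \eqref{eq:chain}:} If $\Gamma$ is a Meyer-$\sigma$-field, each non-empty $B\in\Gamma$ contains the graph of some $S\in\cS^\Gamma$ with $\PP(S<\infty)>0$. We have $\E[(\Pi_i\xi)_S;S<\infty]=\E[\xi;S<\infty]$ for both $i$. This rules out $\Pi_1\xi>\Pi_2\xi$ on $B$.

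\emph{Second implication in \eqref{eq:chain}:} Suppose $\kappa<1$. By Lemma~\ref{lem:margin} there are $\delta>0$ and an elusive $B$ with $\sigma_\delta(B)<\infty$. We show that $B$ is transient. For $\Lambda_1$-measurable $u\in L^2(m)$ with $0\le u\le\one_B$, apply \eqref{eq:relax} to $(u^2,(\Pi_2u)^2)$. With the Cauchy--Schwarz inequality this gives
\begin{equation}\label{eq:cheeger}
\delta\|u\|^2\le2\|u\|\,\mathcal E(u)^{1/2}+\sigma_\delta(B).
\end{equation}
Let $A\in\Lambda_1$ be a subset of $B$ of finite measure. Define $e_0:=\one_A$ and $e_{n+1}:=\one_A\vee\Pi e_n$. This is an increasing sequence of integrable functions with values in $[0,1]$. Outside $A$ we have $e_n\le\Pi e_n$, and so $\mathcal E(e_n)\le m(A)$. By \eqref{eq:cheeger}, the limit $e^A$ belongs to $L^2(m)$. It satisfies $e^A\ge\one_A$ and $\Pi e^A\le e^A$.

Cover $B$ by countably many such sets $A$ and sum the $e^A$ with sufficiently small positive weights. This yields $e\in L^2(m)$ with $e>0$ on $B$ and $\Pi e\le e$. The decreasing limit $h$ of $\Pi^ne$ satisfies $\Pi h=h$. So $\mathcal E(h)=0$, and $h$ is $\Gamma$-measurable. Since $h\in L^2(m)$ and $B$ is elusive, $h=0$. Thus $e=Gg_0$ with $g_0:=e-\Pi e\ge0$. It follows that $g:=\sum_{n\ge0}2^{-n}\Pi^ng_0$ is strictly positive on $B$ and that $Gg\le2e<\infty$.
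\end{proof}

\subsection{Two sensors for a L\'evy process}

Let the filtration be the augmented one of a real L\'evy process $X$ with L\'evy measure $\nu$. For $n\in\mathbb Z$ put
\[
c_n:=\nu(2^{-n}\le|x|<2^{-n+1}),\qquad C_n:=\sum_{k\le n}c_k=\nu(|x|\ge2^{-n}),
\]
and assume that all $c_n$ are positive. Let $J:=\{\Delta X\ne0\}$, $J_n:=\{2^{-n}\le|\Delta X|<2^{-n+1}\}$ and $V_n:=J_n\cup J_{n+1}$. The two sensors from the introduction are
\[
\Lambda_1:=\cP\vee\sigma(V_n:n\text{ odd}),\qquad\Lambda_2:=\cP\vee\sigma(V_n:n\text{ even}).
\]
They are generated by $\cP$ and the counting processes of the respective $V_n$, so they are Meyer-$\sigma$-fields.

\begin{Pro}\label{pro:levy}
In this setting $\Gamma=\cP\vee\sigma(J)$, and the following holds:
\begin{enumerate}[(i)]
\item $\Gamma$ is a Meyer-$\sigma$-field if and only if $\sum_{n\ge0}c_n<\infty$.
\item The agreement property holds if and only if $\sum_{n\ge0}1/c_n=\infty$.
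\item $\kappa=\limsup_{n\to\infty}C_n/C_{n+1}$.
\end{enumerate}
\end{Pro}

\begin{proof}
Let $\lambda:=\PP\otimes\mathrm dt$. By the compensation formula, $m(J_n\cap Q)=c_n\lambda(Q)$ for $Q\in\cP$. A set $A\in\Gamma$ agrees with a predictable set outside $J$, and with a predictable set $Q_n$ on each $V_n$. Comparing $Q_n$ and $Q_{n+1}$ on $J_{n+1}$ gives $\lambda(Q_n\triangle Q_{n+1})=0$. So $A\cap J=Q_0\cap J$. Since $J\in\Gamma$, this proves $\Gamma=\cP\vee\sigma(J)$.

If $Q\in\cP$ and $Q\setminus J$ is thin, then $Q$ is thin and thus a countable union of predictable graphs. Hence a thin set of $\Gamma$ outside $J$ is a countable union of graphs of $\Gamma$-stopping times. It follows that elusive sets, and non-empty sets in $\Gamma$ on which $\Pi_1\xi>\Pi_2\xi$, are of the form $J\cap Q$ with $Q\in\cP$ and $\lambda(Q)>0$.

(i) Such a set is elusive if and only if $\nu$ is infinite.

(ii) On $J$, a $\Lambda_i$-measurable process has the form $\sum_nu_n\one_{V_n}$ with predictable $u_n$, where $n$ has the parity of $i$. For $k$ of the other parity, its projection onto the other $\sigma$-field equals
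\[
\frac{c_ku_{k-1}+c_{k+1}u_{k+1}}{c_k+c_{k+1}}\qquad\text{on }V_k .
\]
So, for $\lambda$-almost every $(\omega,t)$, the operator $\Pi$ acts as two steps of the random walk on $\mathbb Z$ with conductance $c_k$ on the edge $\{k-1,k\}$. Thus $J\cap Q$ is transient if and only if this walk is. Since $c_k\to0$ as $k\to-\infty$, this is equivalent to $\sum_{k\ge0}1/c_k<\infty$. Now apply Theorem~\ref{thm:agree}.

(iii) Denote the limes superior by $\theta$. If $\nu$ is finite, then $\theta=1=\kappa$. So let $\nu$ be infinite, and put $q:=(1-\delta)/(1+\delta)$ for $\delta\in(0,1]$.

A pair in $J$ is described by the predictable set $U(\omega,t)\subset\mathbb Z$ of those $n$ for which $V_n$ is selected. For $\lambda$-almost every $(\omega,t)$, each maximal interval $\{a,\dots,b\}$ of $U$ has $b<\infty$, while $a=-\infty$ is allowed, with $C_{-\infty}:=0$. The surplus is $1+\delta$ times the $\lambda$-integral of the sum, over these intervals, of
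\[
(C_b-C_a)-q\,(C_{b+1}-C_{a-1})\le C_b-qC_{b+1}.
\]
If $q>\theta$, the right-hand side is negative for all $b$ beyond some $b_0$. The intervals with $b\le b_0$ contribute at most $C_{b_0}$ in total. Hence $\sigma_\delta(J\cap\gr{0,1})<\infty$.

If $q<\theta$, then $\sup_b(C_b-qC_{b+1})=\infty$. Given $Q\in\cP$ with $\lambda(Q)>0$, take $U=\{n\le b\}$ on a predictable subset of $Q$ of finite positive $\lambda$-measure, and $U=\emptyset$ elsewhere. This shows $\sigma_\delta(J\cap Q)=\infty$. Lemma~\ref{lem:margin} now gives $\kappa=\theta$.
\end{proof}

\begin{Ex}\label{ex:three}
\begin{enumerate}[(i)]
\item For the gamma process, $\nu(\mathrm dx)=x^{-1}e^{-x}\mathrm dx$ on $(0,\infty)$ and $c_n\to\log2$. The agreement property holds, but $\Gamma$ is not a Meyer-$\sigma$-field.
\item For $\nu(\mathrm dx)=(\log x)^2x^{-1}e^{-x}\mathrm dx$ on $(0,\infty)$, the $c_n$ grow like $n^2$. Here $\kappa=1$, and yet there is a bounded random variable about which the first observer is strictly more optimistic than the second at every jump.
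\item For an $\alpha$-stable process with $0<\alpha<2$, we have $\kappa=2^{-\alpha}$. The set $J$ is elusive. So if two stopping times of the observers have their graphs in $J$ and coincide almost surely, they are almost surely infinite.
\end{enumerate}
\end{Ex}

\section{Simultaneous optimal stopping}\label{sec:stop}

We return to a general filtration and two arbitrary embedded Meyer-$\sigma$-fields. Let $Z\ge0$ be a bounded optional reward that is paid only if both observers stop at the same time. The value of this problem is
\[
v(Z):=\sup_{S_1\in\cS^{\Lambda_1},\,S_2\in\cS^{\Lambda_2}}\E[Z_{S_1};\,S_1=S_2<\infty].
\]
Theorem~\ref{thm:section} gives the best lower bound for $v(\one_B)/\PP(\pi(B))$ over $B\in\Gamma$. We now give a formula for $v(Z)$ itself. A \emph{fair side payment} for observer $i$ is a bounded optional process $W^i$ with $\Pi_iW^i=0$.

\begin{Thm}\label{thm:duality}
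For every bounded optional $Z\ge0$,
\[
v(Z)=\min_{W^1,W^2}\ \sup_{T\in\cS^\cO}\E\big[\max\{Z_T+W^1_T+W^2_T,\ W^1_T,\ W^2_T\};\,T<\infty\big],
\]
where the minimum is over fair side payments and is attained.
\end{Thm}

\begin{Rem}
On the right, a planner with optional information decides when to stop and which observers to stop, and collects their side payments. So this is a classical optimal stopping problem. Pricing an information constraint by a multiplier is the idea behind the dual formula of \citet{Ro02} for a single observer. The two additional issues here are to recover a pair of stopping times from a relaxed plan and to represent the multipliers by processes.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Write $Z^W:=\max\{Z+W^1+W^2,W^1,W^2\}$, and let $z$ be an upper bound for $Z$.

\emph{Step 1: The inequality ``$\le$''.} Given $S_1,S_2$, put $T:=S_1\wedge S_2$ and $A_i:=\gr{S_i}\cap\gr{0,T}\in\Lambda_i$. Then $A_1\cup A_2=\gr T$, and $\int_{A_i}W^i\dd m=0$ for fair side payments. Hence
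\[
\E[Z_{S_1};S_1=S_2<\infty]=\int\big(Z\one_{A_1\cap A_2}+W^1\one_{A_1}+W^2\one_{A_2}\big)\dd m\le\E[Z^W_T;T<\infty].
\]

\emph{Step 2: Relaxed plans.} Let $\mathcal R$ be the convex hull of the triples $(\one_{R_0},\one_{R_1},\one_{R_2})$, where $R_0,R_1,R_2$ form an optional partition of the graph of a stopping time. For $r=(r_0,r_1,r_2)\in\mathcal R$ put
\[
a_i:=r_0+r_i,\qquad u_i:=\Pi_ia_i,\qquad e:=|a_1-u_1|+|a_2-u_2| .
\]
We claim that
\begin{equation}\label{eq:repair}
\int r_0Z\dd m-2z\int e\dd m\le v(Z).
\end{equation}
We have $u_1\wedge u_2\ge r_0-e$ and $u_1\vee u_2\le r_0+r_1+r_2+e$. Moreover, $\sum_t(r_0+r_1+r_2)_t\le1$. So the c\`adl\`ag adapted process $C_t:=\sum_{s\le t}(u_1\vee u_2)_s$, with $C_{0-}:=0$, satisfies $\E[(C_\infty-1)^+]\le\int e\dd m$.

For $x>0$, the set $A_i^x:=\{C_-<x\le C_-+u_i\}$ belongs to $\Lambda_i$ and has at most one point in each section. By Lemma~\ref{lem:elusive} (i) it is the graph of a $\Lambda_i$-stopping time. Therefore $\int_{A_1^x\cap A_2^x}Z\dd m$ is at most $v(Z)$. It is also at most $z\,\PP(C_\infty\ge x)$. Using the first bound for $x\le1$ and the second for $x>1$, we obtain
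\[
\int(u_1\wedge u_2)Z\dd m=\int_0^\infty\!\!\int_{A_1^x\cap A_2^x}Z\dd m\dd x\le v(Z)+z\int e\dd m .
\]
This proves \eqref{eq:repair}.

\emph{Step 3: Multipliers.} By Lemma~\ref{lem:proj} (iii), $\Pi_i$ is a bounded operator on $L^1(m)$. The left-hand side of \eqref{eq:repair} is the infimum of
\[
\int r_0Z\dd m+\ell_1(a_1-\Pi_1a_1)+\ell_2(a_2-\Pi_2a_2)
\]
over $\ell_1,\ell_2$ in the weak$^*$ compact ball of radius $2z$ in the dual of $L^1(m)$. By the minimax theorem there are bounded linear functionals $w_i=\ell_i\circ(\mathrm{Id}-\Pi_i)$ such that
\begin{equation}\label{eq:mult}
\int r_0Z\dd m+w_1(r_0+r_1)+w_2(r_0+r_2)\le v(Z),\qquad r\in\mathcal R .
\end{equation}
Note that $w_i$ vanishes on the $\Lambda_i$-measurable elements of $L^1(m)$.

Since $m$ is not $\sigma$-finite, $w_i$ need not have a density. It does have one on each thin set, and these densities are consistent and bounded by $4z$. For a stopping time $T$, let $W^i(T)$ be the value at $T$ of the density on $\gr T$, and define
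\[
X(T):=\max\{0,\ Z_T+W^1(T)+W^2(T),\ W^1(T),\ W^2(T)\}\,\one_{\{T<\infty\}} .
\]
Restrict $T$ to $\{X(T)>0\}$ and partition its graph according to the term that attains the maximum. Then \eqref{eq:mult} gives $\E[X(T)]\le v(Z)$. By Theorem~\ref{thm:snell} there is a uniformly integrable c\`adl\`ag martingale $M\ge0$ with $\E[M_0]\le v(Z)$ and $M_T\ge X(T)$ for all $T$.

\emph{Step 4: From multipliers to processes.} Choose a predictable process $Z'$ and a thin set $D$ such that $Z=Z'$ and $M=M_-$ outside $D$. Adjoin to $D$ the thin sets $D_\cP$, $D_{\Lambda_1}$, $D_{\Lambda_2}$ of Lemma~\ref{lem:proj} (ii), repeat this countably often and take the union. We may thus assume that $D$ contains these three sets.

Let $W^i$ be the density of $w_i$ on $D$, extended by zero. Then $\Pi_iW^i$ vanishes outside $D_{\Lambda_i}$. For each subset $A\in\Lambda_i$ of $D_{\Lambda_i}$ of finite measure we have $\int_AW^i\dd m=w_i(\one_A)=0$. By Lemma~\ref{lem:proj} (i), $W^i$ is a fair side payment.

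On $D$ we have $Z^W\le M$ by Step 3. Outside $D$ we have $Z^W=Z'$ and $M=M_-$. Suppose that the predictable set $\{Z'>M_-\}\setminus D_\cP$ is not empty. It then contains the graph of a predictable time $R$ with $\PP(R<\infty)>0$. By Lemma~\ref{lem:proj} (ii) this graph avoids $D$, so $Z_R>M_R$ on $\{R<\infty\}$. But $w_i(\one_{\gr R})=0$ for both $i$, and hence
\[
\E[M_R;R<\infty]\ge\E[X(R)]\ge\E[Z_R;R<\infty],
\]
a contradiction. So $Z^W\le M$ everywhere. For every stopping time $T$ we conclude that $\E[Z^W_T;T<\infty]\le\E[M_0]\le v(Z)$. Together with Step 1, this proves the theorem.
\end{proof}

\end{document}
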